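# Convergence of the gradient flow on latent variables through nested balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we give a short proof of the convergence theorem of Boulakia, Liu and Lombardi for the Latent Variable Gradient Flow method without projection. We assume that the map from parameters to latent variables is $C^1$, that its Jacobian is surjective with a uniformly bounded pseudoinverse, and that the step is small. Each iterate is surrounded by a ball whose radius is proportional to its residual. One use of the mean value inequality shows that these balls are nested, which gives the limit and the linear rate together. The Hölder hypothesis of the original theorem is not needed, and no admissible step size is lost. We also prove a corrected form of the same authors' lower bound for Lipschitz autoencoders by the pigeonhole principle.

## 1 Introduction

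Calibrating a system of differential equations means finding parameters $\theta^*$ whose output $\varphi(\theta^*)$ equals a measurement $u^*$. When a whole population of measurements is available, Boulakia, Liu and Lombardi [2] propose to train an encoder $\Psi$ on it and to match latent variables instead of outputs. The equation to be solved becomes
$$g(\theta)=\alpha^*,\qquad g=\Psi\circ\varphi,\quad \alpha^*=\Psi(u^*).$$
Their Latent Variable Gradient Flow (LVGF) method solves it by a damped form of Newton's method with a pseudoinverse, whose undamped form is due to Ben-Israel [1].

The main theorem of [2], Proposition 2.3 there, states that the iteration converges linearly from any starting point if the step is small enough. It assumes that $g$ is of class $C^{1,\beta}$ on the whole space and that $\nabla g$ is surjective with a uniformly bounded pseudoinverse. Two lines of earlier work bear on it:

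1. *Recurrences for the residual.* The closest predecessor known to us is the proof of Theorem 1 of Polyak and Tremba [9], which treats the same iteration for a Lipschitz Jacobian. Both [9] and [2] derive a nonlinear recurrence for the residual, reduce it to a linear one by induction, and then sum the steps to obtain a Cauchy sequence.

2. *Metric arguments.* Graves [6] bounds the linearisation error by a small multiple of the displacement. Caristi [3] bounds a displacement by the decrease of a potential, an inequality which is the order relation between the formal balls of Edalat and Heckmann [4]. Ekeland [5] takes the residual as a potential to prove that solutions exist. Balls whose radii come from a scalar majorising sequence are also familiar from Newton–Kantorovich theory (see [8] for such sequences).

We apply these metric ideas directly to the LVGF iterates, without invoking any of the theorems just mentioned. For a suitable ball around each iterate, *the radius shrinks by at least as much as the centre moves*. This one fact confines the iterates, produces their limit and bounds the error. It requires only that $\nabla g$ be continuous, in place of Hölder continuous.

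The paper is organised as follows. Section 2 proves the convergence theorem and compares the proof with the earlier ones. Section 3, which is independent, concerns the secondary result [2, Proposition 3.1] on autoencoders with too small a latent dimension. That statement needs restrictions on the radius and the Lipschitz constants appearing in it, and we prove a corrected version. Section 4 concludes.

## 2 Parameter estimation

### 2.1 Problem statement

We write $\|\cdot\|$ for Euclidean norms and the associated operator norms. A $p\times m$ matrix $M$ of rank $p$ has the pseudoinverse $M^\dagger=M^T(MM^T)^{-1}$, and $MM^\dagger=I$. Let $g:\mathbb R^m\to\mathbb R^p$ satisfy, for some $K>0$,
$$g\in C^1,\qquad \operatorname{rank}\nabla g(\theta)=p\quad\text{and}\quad\|\nabla g(\theta)^\dagger\|\le K\quad\text{for all }\theta\in\mathbb R^m. \tag{2.1}$$
These are the hypotheses of [2, Proposition 2.3], with $C^1$ in place of $C^{1,\beta}$. The constant $K$ is called $\overline C$ there.

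Given $\alpha^*\in\mathbb R^p$, $\theta_0\in\mathbb R^m$ and a step $s>0$, the LVGF sequence is
$$\theta_{k+1}=\theta_k+\Delta\theta_k,\qquad \Delta\theta_k=sM_k^\dagger\big(\alpha^*-g(\theta_k)\big),\qquad M_k=\nabla g(\theta_k). \tag{2.2}$$
Its residuals are $r_k=\|\alpha^*-g(\theta_k)\|$.

### 2.2 Convergence of the LVGF method

**Proposition 2.1.** *Assume (2.1), and fix $\alpha^*$ and $\theta_0$. For every sufficiently small $s\in(0,1]$, the sequence (2.2) converges to a point $\tilde\theta$ with $g(\tilde\theta)=\alpha^*$, and*
$$\|\tilde\theta-\theta_k\|\le 2Kr_k\le 2Kr_0\Big(1-\frac s2\Big)^k\qquad\text{for all }k\ge0. \tag{2.3}$$

*Proof.* Let $B_k$ be the closed ball with centre $\theta_k$ and radius $2Kr_k$. The ball $B_0$ does not depend on $s$, and $\nabla g$ is uniformly continuous on it. So, for all small $s\in(0,1]$,
$$\|\nabla g(x)-\nabla g(y)\|\le\frac1{2K}\qquad\text{whenever }x,y\in B_0,\ \ \|x-y\|\le sKr_0. \tag{2.4}$$

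Suppose that $B_k\subset B_0$, so that $r_k\le r_0$. The segment $[\theta_k,\theta_{k+1}]$ has length $\|\Delta\theta_k\|\le sKr_k$, so it lies in $B_k$ and (2.4) applies along it. The mean value inequality for $x\mapsto g(x)-M_kx$ gives
$$r_{k+1}\le\|\alpha^*-g(\theta_k)-M_k\Delta\theta_k\|+\frac{\|\Delta\theta_k\|}{2K}\le(1-s)r_k+\frac s2\,r_k=\Big(1-\frac s2\Big)r_k. \tag{2.5}$$
Thus the radius shrinks by at least $sKr_k$, while the centre moves by at most $sKr_k$. Hence $B_{k+1}\subset B_k$.

By induction, this inclusion and (2.5) hold for every $k$. The nested compact balls $B_k$ have a common point $\tilde\theta$, which gives (2.3). In particular $\theta_k\to\tilde\theta$ and $r_k\to0$, so $g(\tilde\theta)=\alpha^*$. □

Since $s\le1$, (2.3) implies the estimate of [2, Proposition 2.3],
$$\|\tilde\theta-\theta_k\|\le\frac Cs\Big(1-\frac s2\Big)^k,\qquad C=2K\|\alpha^*-g(\theta_0)\|.$$
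The constant depends only on $K$ and $\alpha^*-g(\theta_0)$, as required there. The original theorem is therefore proved in full. Its consequence for identification, [2, Corollary 2.4], follows as in that paper.

**Corollary 2.2.** *In Proposition 2.1, let $g=\Psi\circ\varphi$ with $\varphi:\mathbb R^m\to\mathbb R^n$ and $\Psi:\mathbb R^n\to\mathbb R^p$, and let $\alpha^*=g(\theta^*)$. Suppose that $\varphi$ is injective and that $\Psi$ is injective on a set $\mathcal U$ containing $\varphi(\theta^*)$ and $\varphi(\tilde\theta)$. Then $\tilde\theta=\theta^*$, so the iterates converge to $\theta^*$ at the rate (2.3).*

*Proof.* We have $\Psi(\varphi(\tilde\theta))=\Psi(\varphi(\theta^*))$. Hence $\varphi(\tilde\theta)=\varphi(\theta^*)$, and so $\tilde\theta=\theta^*$. □

**Remark 2.3.** No admissible step is lost. If $\nabla g$ is $\beta$-Hölder with constant $L$, then (2.4) holds as soon as $L(sKr_0)^\beta\le 1/(2K)$, that is,
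$$LK^{1+\beta}s^\beta r_0^\beta\le\tfrac12 .$$
This is exactly the condition imposed on $s\in(0,1)$ in the proof in [2].

**Remark 2.4.** The proof uses (2.1) only on $B_0$. Suppose that $g$ is defined and satisfies (2.1) only on a parameter domain $\Theta$ whose interior contains $B_0$. Then the conclusion is unchanged, and the iterates stay in the interior of $\Theta$. This gives a condition on the initial data for the situation assumed in [2, Remark 2.5].

### 2.3 Comparison with the earlier proofs

The proofs in [2] and [9] are elementary. The present one shares with them the linearisation of $g$ along a step and one induction. The saving is that the inclusion $B_{k+1}\subset B_k$ performs several tasks which they handle separately.

| Task | In [2] and [9] | Here |
|---|---|---|
| Estimate one step | Taylor remainder, giving $r_{k+1}\le(1-s)r_k+c(sr_k)^{1+\beta}$ (with $\beta=1$ in [9]) | The linear bound (2.5) |
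| Keep the step admissible | Prove $r_k\le r_0$ from the recurrence, then substitute it back | $B_k\subset B_0$ |
| Obtain a limit | Sum the steps and apply the Cauchy criterion | A common point of the $B_k$ |
| Bound the error | Sum the tail of a geometric series | $\tilde\theta\in B_k$ |
| Stay where the estimates are valid | A global Hölder constant in [2]; a further summation in [9] | $B_k\subset B_0$ |

No nonlinear recurrence or series remains. The only facts used are uniform continuity on a compact set, the mean value inequality, and the existence of a common point of nested compact balls.

## 3 Lipschitz-stable autoencoders and intrinsic dimension

Let $\mathcal U\subset\mathbb R^n$ be a compact embedded submanifold of dimension $\bar p$, contained in the closed ball of centre $0$ and radius $R$. We assume that its charts are bi-Lipschitz, as they can be chosen for any $C^1$ submanifold. The proof in [2] also relies on Lipschitz charts. Inverting one chart over a small cube and rescaling, we obtain a map $h:[0,1]^{\bar p}\to\mathcal U$ and a constant $a>0$, depending only on $\mathcal U$, such that
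$$\|h(x)-h(y)\|\ge a\|x-y\|\qquad\text{for all }x,y.$$

For $\gamma,\gamma^\dagger>0$, the stable manifold width considered in [2] is
$$\delta_{p,\gamma,\gamma^\dagger}(\mathcal U)=\inf_{\Psi,\Psi^\dagger}\ \sup_{u\in\mathcal U}\|u-\Psi^\dagger(\Psi(u))\|.$$
The infimum runs over $\gamma$-Lipschitz encoders $\Psi:\mathcal U\to\mathbb R^p$ and $\gamma^\dagger$-Lipschitz decoders $\Psi^\dagger:\mathbb R^p\to\mathbb R^n$. In this section the dagger only labels the decoder.

Let $1\le p<\bar p$ and $\nu=p/(\bar p-p)$. Proposition 3.1 of [2] asserts that
$$\delta_{p,\gamma,\gamma^\dagger}(\mathcal U)\ge\Big(\frac{C}{\gamma\gamma^\dagger}\Big)^{\nu}R,\qquad C=C(\mathcal U)>0. \tag{3.1}$$
This cannot hold without restrictions. The zero maps show that the left side is at most $\max_{\mathcal U}\|u\|$, whereas the right side is unbounded as $R\to\infty$ or $\gamma\gamma^\dagger\to0$. The following version corrects this, and its proof avoids the theory of Lipschitz widths used in [2].

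**Proposition 3.1.** *For $\mathcal U$, $R$ and $a$ as above, $1\le p<\bar p$ and all $\gamma,\gamma^\dagger>0$,*
$$\delta_{p,\gamma,\gamma^\dagger}(\mathcal U)\ge\frac a8\Big(1+\frac{4\sqrt p\,R}{a}\,\gamma\gamma^\dagger\Big)^{-\nu}. \tag{3.2}$$
*In particular, (3.1) holds when $R=\max_{\mathcal U}\|u\|$ and $\gamma\gamma^\dagger\ge1$.*

*Proof.* Take an admissible pair $\Psi,\Psi^\dagger$ with maximal reconstruction error $\epsilon$. Set
$$j=\lceil4\sqrt p\,R\gamma\gamma^\dagger/a\rceil,\qquad N=\lfloor j^\nu\rfloor+1,$$
so that $(jN)^p<N^{\bar p}$ and $N\le2j^\nu$.

The map $h$ sends the grid $\{1/N,\dots,N/N\}^{\bar p}$ to $N^{\bar p}$ points of $\mathcal U$ at mutual distance at least $a/N$. The set $\Psi(\mathcal U)$ lies in a cube of side $2\gamma R$, which we cut into $(jN)^p$ equal cubes. Two of the points, $u$ and $v$, are encoded into the same small cube. Therefore
$$\frac aN\le\|u-v\|\le2\epsilon+\gamma^\dagger\,\frac{2\gamma R\sqrt p}{jN}\le2\epsilon+\frac a{2N}.$$
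Hence $\epsilon\ge a/(4N)\ge(a/8)j^{-\nu}$, which gives (3.2).

If $\gamma\gamma^\dagger\ge1$, the bracket in (3.2) is at most $(1+4\sqrt p\,R/a)\gamma\gamma^\dagger$. So (3.1) holds with
$$C=\min_{1\le q<\bar p}\frac{(a/(8R))^{(\bar p-q)/q}}{1+4\sqrt q\,R/a},$$
which depends only on $\mathcal U$ when $R=\max_{\mathcal U}\|u\|$. □

**Remark 3.2.** For smooth submanifolds, Kvalheim and Sontag [7, Theorem 1] use the Borsuk–Ulam theorem to obtain a positive lower bound valid for all continuous encoders and decoders. Their bound is stronger than (3.2) when $\gamma\gamma^\dagger$ is large. The argument above shows that the rate in (3.1) needs only counting.

## 4 Conclusion and discussion

Under (2.1) and for a small step, convergence of the LVGF iteration comes down to the nesting of the balls with centre $\theta_k$ and radius $2Kr_k$. This proves the theorem of [2] for $C^1$ maps and retains its explicit step condition in the Hölder case. It also interprets the stopping test of the method: once the latent residual is below a tolerance $\sigma$, the iterate is within $2K\sigma$ of its limit.

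Like the original theorem, Proposition 2.1 concerns the iteration (2.2). The algorithm implemented in [2] also projects onto the parameters compatible with the data manifold, and we make no claim about that variant.
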